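# Inertial algorithms without the on-line rule for the split common null point problem in Banach spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the split common null point problem between a Hilbert space and a smooth, strictly convex, reflexive Banach space, and assume that it has a solution. Tang (J. Inequal. Appl. 2019:17) proved weak and strong convergence of inertial self-adaptive algorithms under an on-line rule that makes the inertial terms summable. We remove this rule by letting the step size depend on the momentum. The inertial parameters may then be chosen arbitrarily in $[0,a_n]$ during the computation, where $\{a_n\}$ is any prescribed positive sequence with $\sum_n a_1\cdots a_n<\infty$. The basic algorithm converges weakly, and an anchored version converges strongly to the minimum-norm solution. Neither uses the operator norm. For the unanchored iteration, the condition on $\{a_n\}$ is necessary for every choice of nonnegative step sizes. We also prove a residual bound whose order no step sizes can improve when the inertia is constant or of Nesterov type. For split feasibility problems with a 2-uniformly smooth range space, the basic algorithm with Nesterov's parameters has residual $O(1/n)$.

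**MSC:** 47H05; 47J25; 65J15; 90C25

**Keywords:** Split common null point problem; Inertial technique; On-line rule; Self-adaptive step size; Strong convergence

## 1 Introduction

The split common null point problem (SCNPP) goes back to Byrne, Censor, Gibali and Reich [1], and Takahashi [2] studied it in Banach spaces. Let $H$ be a real Hilbert space and $E$ a real Banach space. Given maximal monotone operators $A:H\to2^H$, $B:E\to2^{E^*}$ and a bounded linear operator $T:H\to E$, the problem is to find a point of

$$\Omega=\{x\in H:\ 0\in Ax,\ 0\in B(Tx)\}.\tag{1.1}$$

Split feasibility and split minimization problems are special cases.

Tang [3] combined the inertial technique of Alvarez and Attouch [4] with the self-adaptive step size of López et al. [5]. With the resolvents $J_r^A$, $Q_\mu^B$ and the duality mapping $J$ recalled in Sect. 2, the iteration is

$$w_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad x_{n+1}=J_r^A\big(w_n-\lambda_nT^*J(I-Q_\mu^B)Tw_n\big),\tag{1.2}$$

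where $\lambda_n$ is computed without $\|T\|$. For uniformly convex and 2-uniformly smooth $E$, [3, Theorem 3.4] gives weak convergence under the *on-line rule*

$$\alpha_n\le\alpha<1,\qquad \alpha_n\max\{\|x_n-x_{n-1}\|,\|x_n-x_{n-1}\|^2\}\le\epsilon_n,\qquad\sum_n\epsilon_n<\infty.\tag{1.3}$$

A variant with anchoring weights $\gamma_n$ converges strongly to the minimum-norm solution if also $\epsilon_n=o(\gamma_n)$ [3, Theorem 3.7]. Inertial methods for a Banach domain, which we do not treat, were given by Promkam et al. [6].

Rule (1.3) makes (1.2) a summable perturbation of the method without inertia. It cannot simply be deleted, since (1.2) may then diverge for any constant $\alpha_n>1/3$ (Example 5.1). Several ways around such rules are known in Hilbert spaces.

- Alvarez and Attouch [4] allowed nondecreasing $\alpha_n\le\alpha<1/3$. Larger parameters are possible with suitably small relaxation parameters [7, 8]. A strongly convergent method without an on-line rule appears in [9].
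- Attouch and Peypouquet [10] treated $\alpha_n=1-b/n$ with $b>2$, using regularization parameters of order $n^2$.
- Attouch and Cabot [11] obtained the results closest to ours. They treat general sequences under a summability condition on the products of the $\alpha_n$, together with further conditions that couple consecutive inertial and relaxation parameters. For $\alpha_n=1-b/n$, their conditions require $b>2$ and relaxation parameters $O(n^{-2})$.
- Other methods change the form of the iteration, by projecting the starting point onto two half-spaces [12] or by adding a multiple of the previous residual [13].

This leads to the following question.

**Question 1.1** Which inertial parameters can be used for the SCNPP, with no on-line rule and no knowledge of $\|T\|$, if the step size is chosen as well as possible?

We answer it for iterations that step from $w_n$ along the sum of the two resolvent residuals. Let $\{a_n\}$ be a positive sequence with

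$$\sum_{n=1}^\infty a_1a_2\cdots a_n<\infty.\tag{1.4}$$

We give an explicit step size for which *every* choice of $\alpha_n\in[0,a_n]$ yields weak convergence (Theorem 3.4). With an anchor, it yields strong convergence (Theorem 3.6). The parameters need not be monotone, and they may depend on the iterates. Condition (1.4) holds for $a_n\equiv\alpha<1$, which covers all parameters allowed by (1.3). It also holds for $a_n=n/(n+b)$ with any $b>1$. The space $E$ need only be smooth, strictly convex and reflexive.

If (1.4) fails, no nonnegative step sizes make the unanchored iteration converge on all problems. Moreover, for the two families just mentioned, our residual bound has the best possible order (Theorem 3.8). The step size is nevertheless long enough to retain Nesterov's acceleration on split feasibility problems (Theorem 4.2).

Several ingredients come from earlier work. Condition (1.4) and the weights $t_n$ below are those of Attouch and Cabot [11]. Polyak-type steps corrected by a momentum term are known in convex minimization [14, 15], and related projection steps occur in accelerated level methods [16, 17]. Those analyses rely on a convex objective, which (1.1) does not have. Our anchoring follows [18, 19]. What we add is a truncation that makes the step safe for all admissible future values of the inertial parameters, a Lyapunov function that needs no objective, and the lower bound.

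Section 2 contains auxiliary facts. Section 3 presents the algorithms, their convergence and the sharpness results. Applications follow in Sect. 4 and examples in Sect. 5.

## 2 Preliminaries

Throughout, $H$ is a real Hilbert space and $E$ is a smooth, strictly convex, reflexive real Banach space. The operators $A,B,T$ are as in (1.1), $\Omega\ne\emptyset$, and $r,\mu>0$ are fixed. The set $\Omega$ is closed and convex. We write $\rightharpoonup$ for weak convergence and $[t]_+=\max\{t,0\}$.

The normalized duality mapping $J:E\to E^*$ is single-valued and satisfies

$$\langle u-v,Ju-Jv\rangle\ge(\|u\|-\|v\|)^2.$$

The resolvent $J_r^A=(I+rA)^{-1}$ and the metric resolvent $Q_\mu^B=(I+\mu J^{-1}B)^{-1}$ are single-valued and everywhere defined (see [20]). They satisfy

$$x-J_r^Ax\in rA(J_r^Ax),\qquad J(y-Q_\mu^By)\in\mu B(Q_\mu^By).\tag{2.1}$$

Define

$$G(x)=(I-J_r^A)x+T^*J(I-Q_\mu^B)Tx,$$

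$$R(x)=\big(\|(I-J_r^A)x\|^2+\|(I-Q_\mu^B)Tx\|^2\big)^{1/2},\qquad \Phi(x)=\tfrac12R(x)^2.$$

The residual $R$ vanishes exactly on $\Omega$. The constant $L=(1+\|T\|^2)^{1/2}$ is used only in the analysis.

**Lemma 2.1** *The following statements hold.*

1. *$\|G(x)\|\le LR(x)$, and $\langle G(x),x-p\rangle\ge2\Phi(x)$ for all $x\in H$ and $p\in\Omega$.*
2. *There is a 1-Lipschitz function $\varphi:H\to[0,\infty)$ with $L\varphi\le R\le3L\varphi$.*
3. *If $x_k\rightharpoonup x$ and $R(x_k)\to0$, then $x\in\Omega$.*

*Proof* The bound on $\|G(x)\|$ follows from the Cauchy–Schwarz inequality. Put $u=(I-J_r^A)x$ and $v=(I-Q_\mu^B)Tx$, and let $u',v'$ be the corresponding vectors for $x'$. By (2.1) and the monotonicity of $A$ and $B$,

$$\begin{aligned}\langle G(x)-G(x'),x-x'\rangle&\ge\|u-u'\|^2+\langle v-v',Jv-Jv'\rangle\\&\ge(\|u\|-\|u'\|)^2+(\|v\|-\|v'\|)^2\ge(R(x)-R(x'))^2.\end{aligned}$$

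Taking $x'=p$ completes the proof of (1).

The same inequality gives $(R(x)-R(x'))^2\le L(R(x)+R(x'))\|x-x'\|$. If $R(x)>3R(x')$, then $\frac49R(x)^2\le\frac43LR(x)\|x-x'\|$. Hence in all cases

$$R(x)\le3\max\{R(x'),L\|x-x'\|\}.$$

Thus $\varphi(x)=\inf_{x'}\{R(x')/L+\|x-x'\|\}$ has the properties in (2).

In (3) we have $J_r^Ax_k\rightharpoonup x$ and $Q_\mu^BTx_k\rightharpoonup Tx$, while the left sides in (2.1), taken at $x_k$ and $Tx_k$, tend to zero in norm. Graphs of maximal monotone operators are sequentially closed for weak convergence in the first variable and norm convergence in the second. So $x\in\Omega$. □

**Lemma 2.2** (Opial [21]) *Let $\{x_n\}\subset H$. Suppose that $\lim_n\|x_n-p\|$ exists for every $p\in\Omega$ and that all weak cluster points of $\{x_n\}$ lie in $\Omega$. Then $\{x_n\}$ converges weakly to a point of $\Omega$.*

**Lemma 2.3** (Xu [22]) *Let $V_n\ge0$ and $V_{n+1}\le(1-\gamma_n)V_n+\gamma_nb_n$, where $\gamma_n\in(0,1)$, $\sum_n\gamma_n=\infty$ and $\limsup_nb_n\le0$. Then $V_n\to0$.*

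We also use the fact that a nonnegative sequence converges if its increments are bounded above by the terms of a convergent nonnegative series.

## 3 Main results

For a positive sequence $\{a_n\}$, write $\pi_n=a_1\cdots a_n$. When (1.4) holds, put

$$t_n=\frac1{\pi_n}\sum_{j\ge n}\pi_j=1+a_{n+1}+a_{n+1}a_{n+2}+\cdots,\qquad\theta_n=\frac1{t_n},\qquad\Theta_n=\sum_{k=1}^n\theta_k.$$

For $a_n\equiv\alpha$ we have $\theta_n=1-\alpha$. For $a_n=n/(n+b)$ we have $\theta_n=(b-1)/(n+b)$; see Example 5.2.

### 3.1 Algorithms

**Algorithm 3.1** Fix a positive sequence $\{a_n\}$ satisfying (1.4), and points $x_0,x_1\in H$.

*Iterative Step.* For $n\ge1$, pick any $\alpha_n\in[0,a_n]$ and set

$$w_n=x_n+\alpha_n(x_n-x_{n-1}).$$

With $g_n=G(w_n)$, $\Phi_n=\Phi(w_n)$ and $c_n=\langle g_n,w_n-x_n\rangle$, compute

$$\lambda_n=\frac{m_n}{\|g_n\|^2},\qquad m_n=\min\Big\{\Phi_n,\ \big[\theta_n\Phi_n+(1-\theta_n)c_n\big]_+\Big\},\tag{3.1}$$

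where $\lambda_n=0$ if $g_n=0$. Then set

$$x_{n+1}=w_n-\lambda_ng_n.$$

**Algorithm 3.2** Fix $\{a_n\}$, $x_0$ and $x_1$ as above. Put $\gamma_0=0$ and choose $\gamma_n\in(0,1)$, $n\ge1$, with

$$\sum_n\gamma_n=\infty,\qquad\gamma_n/\theta_n\to0.\tag{3.2}$$

*Iterative Step.* For $n\ge1$, pick any $\alpha_n\in[0,a_n]$ and set

$$w_n=x_n+\alpha_n\big(x_n-(1-\gamma_{n-1})x_{n-1}\big).$$

Compute $g_n$ and $\lambda_n$ as in (3.1), and set

$$x_{n+1}=(1-\gamma_n)(w_n-\lambda_ng_n).$$

Each iteration evaluates $J_r^A$, $Q_\mu^B$, $T$ and $T^*$ once. By Lemma 2.1(1), $g_n=0$ holds exactly when $w_n\in\Omega$, so $\lambda_n\|g_n\|^2=m_n$ in all cases. Algorithm 3.1 may be stopped when $g_n=0$, but we analyze the infinite sequence.

### 3.2 Weak convergence analysis for Algorithm 3.1

**Lemma 3.1** *Under (1.4), $\sum_n\theta_n=\infty$. In particular, $\gamma_n=\theta_n/(1+\Theta_n)$ satisfies (3.2).*

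*Proof* For every $m$ we have $\sum_{n\ge m}\theta_n\ge\sum_{n\ge m}\pi_n/\sum_{j\ge m}\pi_j=1$, so the series diverges. The second assertion follows from the Abel–Dini theorem. □

The next two lemmas cover both algorithms, with $\gamma_n\equiv0$ for Algorithm 3.1. Fix one complete run, and define from the parameters actually chosen

$$s_n=1+\alpha_{n+1}+\alpha_{n+1}\alpha_{n+2}+\cdots\in[1,t_n],\qquad\sigma_n=1/s_n\in[\theta_n,1].$$

These numbers depend on the future of the run and appear only in the proofs. They satisfy $\alpha_{n+1}s_{n+1}=s_n-1$. Put

$$y_n=s_n(w_n-x_n),\qquad z_n=x_n+y_n,\qquad\eta_n=s_n\lambda_n,$$

$$u_n=w_n-\lambda_ng_n,\qquad\hat y_n=(1-\sigma_n)(y_n-\eta_ng_n),\qquad\hat z_n=z_n-\eta_ng_n.$$

Then $u_n-x_n=\sigma_n(y_n-\eta_ng_n)$ and $\hat z_n=u_n+\hat y_n$. Since $w_{n+1}-x_{n+1}=\alpha_{n+1}(1-\gamma_n)(u_n-x_n)$, we obtain

$$(x_{n+1},y_{n+1},z_{n+1})=(1-\gamma_n)(u_n,\hat y_n,\hat z_n).\tag{3.3}$$

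Finally, write

$$\ell_n=\|y_n\|,\qquad d_n=\eta_n\|g_n\|,\qquad e_n=\|w_n-x_n\|=\sigma_n\ell_n,$$

$$D_n=\eta_n\Phi_n+d_n^2+\tfrac12\sigma_n\ell_n^2.$$

Note that $e_n^2\le\sigma_n\ell_n^2\le2D_n$.

**Lemma 3.2** *For all $p\in\Omega$ and $n\ge1$,*

$$\|\hat z_n-p\|^2\le\|z_n-p\|^2-2\eta_n\Phi_n-d_n^2,\tag{3.4}$$

$$\|\hat y_n\|^2\le(1-\sigma_n)\ell_n^2+2\eta_n\Phi_n.\tag{3.5}$$

*Consequently,*

$$\|\hat z_n-p\|^2+\tfrac12\|\hat y_n\|^2\le\|z_n-p\|^2+\tfrac12\ell_n^2-D_n.\tag{3.6}$$

*Proof* Suppose first that $\lambda_n>0$. By (3.1), the affine function $\sigma\mapsto\sigma\Phi_n+(1-\sigma)c_n$ is at least $m_n$ at $\sigma=\theta_n$ and at $\sigma=1$. It is therefore at least $m_n$ at $\sigma=\sigma_n$. Multiply this inequality by $s_n\eta_n$ and use $c_n=\sigma_n\langle g_n,y_n\rangle$ to get

$$d_n^2\le\eta_n\Phi_n+(1-\sigma_n)\eta_n\langle g_n,y_n\rangle.\tag{3.7}$$

If $\lambda_n=0$, then (3.7) holds trivially.

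Since $z_n-w_n=(1-\sigma_n)y_n$, Lemma 2.1(1) and (3.7) yield

$$\begin{aligned}\|\hat z_n-p\|^2&=\|z_n-p\|^2-2\eta_n\langle g_n,w_n-p\rangle-2(1-\sigma_n)\eta_n\langle g_n,y_n\rangle+d_n^2\\&\le\|z_n-p\|^2-4\eta_n\Phi_n+2(\eta_n\Phi_n-d_n^2)+d_n^2.\end{aligned}$$

This is (3.4). Using (3.7) again,

$$\begin{aligned}\|\hat y_n\|^2&=(1-\sigma_n)^2\big(\ell_n^2-2\eta_n\langle g_n,y_n\rangle+d_n^2\big)\\&\le(1-\sigma_n)^2\ell_n^2+2(1-\sigma_n)(\eta_n\Phi_n-d_n^2)+(1-\sigma_n)^2d_n^2,\end{aligned}$$

which implies (3.5). Adding half of (3.5) to (3.4) gives (3.6). □

The step size can vanish at points outside $\Omega$, so $D_n$ need not control the residual. To deal with this we add a mixed term to the energy. For $p\in\Omega$ and $\varphi$ from Lemma 2.1(2), define

$$V(x,y)=\|x+y-p\|^2+\tfrac12\|y\|^2+\tfrac1{12}\varphi(x)\|y\|,\qquad V_n=V(x_n,y_n),$$

$$\Delta_n=\tfrac12D_n+\tfrac1{12}\varphi(x_n)e_n.$$

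**Lemma 3.3** *For all $n\ge1$,*

$$V(u_n,\hat y_n)\le V_n-\Delta_n,\qquad\theta_nR(w_n)^2\le72L^2\Delta_n.\tag{3.8}$$

*Proof* We have $\varphi(x_n)\le R(w_n)/L+e_n$ and $d_n\le L\eta_nR(w_n)$. Hence

$$\varphi(x_n)d_n\le2\eta_n\Phi_n+\tfrac12e_n^2+\tfrac12d_n^2\le2D_n.\tag{3.9}$$

Also, $\|u_n-x_n\|\le\sigma_n(\ell_n+d_n)$ and $\|\hat y_n\|\le\ell_n-e_n+d_n$. As $\varphi$ is 1-Lipschitz,

$$\begin{aligned}\varphi(u_n)\|\hat y_n\|&\le\varphi(x_n)(\ell_n-e_n+d_n)+\sigma_n(\ell_n+d_n)^2\\&\le\varphi(x_n)\ell_n-\varphi(x_n)e_n+6D_n.\end{aligned}$$

The last line uses (3.9) and $\sigma_n(\ell_n+d_n)^2\le4D_n$. Dividing by 12 and adding (3.6) proves the first inequality in (3.8).

Both entries of the minimum in (3.1) are at least $\theta_n\Phi_n-|c_n|$. Therefore $\theta_n\Phi_n\le m_n+|c_n|$. By Lemma 2.1,

$$m_n=\lambda_n\|g_n\|^2\le2L^2\eta_n\Phi_n\le2L^2D_n,$$

$$|c_n|\le LR(w_n)e_n\le3L^2(\varphi(x_n)+e_n)e_n\le3L^2\varphi(x_n)e_n+6L^2D_n.$$

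Thus $\theta_n\Phi_n\le L^2(8D_n+3\varphi(x_n)e_n)\le36L^2\Delta_n$, as required. □

**Theorem 3.4** *Let $H$ be a real Hilbert space and $E$ a smooth, strictly convex, reflexive real Banach space. Let $A,B$ be maximal monotone, let $T$ be bounded and linear, and suppose that $\Omega\ne\emptyset$. Assume (1.4). Then, for every choice of $\alpha_n\in[0,a_n]$, the sequence $\{x_n\}$ generated by Algorithm 3.1 converges weakly to a point of $\Omega$, and $R(x_n)\to0$. If $x_0=x_1$, then also*

$$\sum_{n=1}^\infty\theta_nR(w_n)^2\le72L^2\operatorname{dist}(x_1,\Omega)^2,\qquad\min_{k\le n}R(w_k)\le\frac{9L\operatorname{dist}(x_1,\Omega)}{\sqrt{\Theta_n}}.\tag{3.10}$$

*Proof* Fix $p\in\Omega$. Since $\gamma_n=0$, (3.3) and (3.8) give $V_{n+1}\le V_n-\Delta_n$. Hence

$$\sum_n\Delta_n\le V_1,\qquad\sum_n\theta_nR(w_n)^2\le72L^2V_1.\tag{3.11}$$

If $x_0=x_1$, then $y_1=0$ and $V_1=\|x_1-p\|^2$. Choosing $p=P_\Omega x_1$ proves (3.10).

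*Step 1. We show that $\lim_n\|x_n-p\|$ exists.* By (3.5), $\ell_{n+1}^2\le\ell_n^2+2D_n$, so $\{\ell_n\}$ converges. Moreover, $\sum_n\theta_n\ell_n^2\le2\sum_nD_n<\infty$. Lemma 3.1 then forces $\ell_n\to0$, that is, $\|z_n-x_n\|\to0$. By (3.4), $\|z_n-p\|$ is nonincreasing, and the claim follows.

*Step 2. We show that $R(x_n)\to0$.* We have $\|x_{n+1}-x_n\|\le e_n+d_n$. With (3.9), this gives

$$\varphi(x_{n+1})^2-\varphi(x_n)^2\le2\varphi(x_n)(e_n+d_n)+(e_n+d_n)^2\le2\varphi(x_n)e_n+8D_n.$$

The right side is summable by (3.11), so $\{\varphi(x_n)\}$ converges. Since $e_n\to0$, the sequence $\{\varphi(w_n)\}$ has the same limit. By (3.11), $\sum_n\theta_n\varphi(w_n)^2<\infty$, so Lemma 3.1 shows that this limit is zero. Thus $R(x_n)\le3L\varphi(x_n)\to0$.

By Lemma 2.1(3), every weak cluster point of $\{x_n\}$ belongs to $\Omega$. Lemma 2.2 completes the proof. □

*Remark 3.5* The proof concerns a single run and does not refer to the way the $\alpha_n$ are selected. They may be random, they may depend on the iterates, and they may be set to zero at arbitrary times.

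### 3.3 Strong convergence analysis for Algorithm 3.2

**Theorem 3.6** *Let $H,E,A,B,T$ and $\Omega\ne\emptyset$ be as in Theorem 3.4, and assume (1.4) and (3.2). Then, for every choice of $\alpha_n\in[0,a_n]$, the sequence $\{x_n\}$ generated by Algorithm 3.2 converges strongly to $P_\Omega(0)$, the minimum-norm element of $\Omega$.*

*Proof* Take $p=P_\Omega(0)$ in the definition of $V$. Note that $\gamma_n\to0$, because $\theta_n\le1$.

*Step 1. The iterates are bounded.* Equip $H\times H$ with the norm $(\|z\|^2+\frac12\|y\|^2)^{1/2}$, and let $K_n$ be the norm of $(z_n-p,y_n)$. By (3.3),

$$(z_{n+1}-p,y_{n+1})=(1-\gamma_n)(\hat z_n-p,\hat y_n)+\gamma_n(-p,0).$$

So (3.6) gives $K_{n+1}\le(1-\gamma_n)K_n+\gamma_n\|p\|$, and $K_n\le\max\{K_1,\|p\|\}$. It follows that $x_n,y_n,z_n,w_n$ are bounded. By (3.6), so are $\hat y_n,\hat z_n,u_n$.

*Step 2. A recursion for $V_n$.* From (3.3) we obtain

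$$\|z_{n+1}-p\|^2\le(1-\gamma_n)\|\hat z_n-p\|^2+2\gamma_n\langle p,p-z_{n+1}\rangle,$$

$$\ell_{n+1}^2\le(1-\gamma_n)\|\hat y_n\|^2,$$

$$\varphi(x_{n+1})\ell_{n+1}\le(1-\gamma_n)\varphi(u_n)\|\hat y_n\|+\gamma_n\|u_n\|\|\hat y_n\|.$$

Combining these with (3.8), we find $V_{n+1}\le(1-\gamma_n)V_n+\gamma_nb_n$, where

$$b_n=2\langle p,p-z_{n+1}\rangle+\|u_n\|\|\hat y_n\|-\frac{1-\gamma_n}{\gamma_n}\Delta_n.$$

*Step 3. We show that $\limsup_nb_n\le0$.* Suppose that $b_n\ge\varepsilon>0$ along a subsequence. All limits in this step are taken along it.

The first two terms of $b_n$ are bounded, so $\Delta_n=O(\gamma_n)$. By (3.2), $\Delta_n/\theta_n\to0$. Now (3.8) and the inequalities $\theta_n\ell_n^2\le4\Delta_n$ and $d_n^2\le2\Delta_n$ give

$$R(w_n)\to0,\qquad\ell_n\to0,\qquad d_n\to0.$$

Hence $\|\hat y_n\|\le\ell_n+d_n\to0$ and

$$\|z_{n+1}-w_n\|\le\gamma_n\|\hat z_n\|+\ell_n+d_n\to0.$$

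After passing to a further subsequence, $w_n\rightharpoonup q$, and $q\in\Omega$ by Lemma 2.1(3). Then $\limsup b_n\le2\langle p,p-q\rangle\le0$ by the characterization of $P_\Omega(0)$. This is a contradiction.

Lemma 2.3 yields $V_n\to0$. Thus $z_n\to p$ and $y_n\to0$, so $x_n=z_n-y_n\to p$. □

*Remark 3.7* For $a_n\equiv\alpha<1$, condition (3.2) reduces to $\gamma_n\to0$ and $\sum_n\gamma_n=\infty$. The requirements $\sum_n\epsilon_n<\infty$ and $\epsilon_n=o(\gamma_n)$ of [3] have no counterpart here.

Both theorems also hold for finitely many operators $A_1,\dots,A_k$ and pairs $(B_j,T_j)$. One adds the corresponding terms in $G$ and $R^2$ and takes $L^2=k+\sum_j\|T_j\|^2$. Lemma 2.1 keeps its proof, and the arguments above use the operators only through that lemma.

### 3.4 Sharpness of the condition and of the rate

We now consider all iterations of the form

$$w_n=x_n+a_n(x_n-x_{n-1}),\qquad x_{n+1}=w_n-\lambda_nG(w_n),\qquad x_0=x_1.\tag{3.12}$$

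The step sizes may be chosen with complete knowledge of the problem. Put

$$\Lambda_N=1+\log\frac{\pi_1+\dots+\pi_N}{\pi_N}.$$

**Theorem 3.8** *Let $\{a_n\}$ be a positive sequence.*

1. *If (1.4) fails, there is a problem with $H=E=\mathbb R$ and $\Omega\ne\emptyset$, and a starting point, such that (3.12) does not converge to a solution for any choice of $\lambda_n\ge0$.*
2. *Suppose that $a_n\le1$ for all $n$, and let $N\ge1$. There is a problem with $H=E=\mathbb R^2$, $T=I$, $r=\mu=1$ and $\Omega=\{0\}$ such that, for $\|x_1\|=1$ and all real $\lambda_1,\dots,\lambda_N$,*

$$\min\{R(w_n),R(x_{n+1})\}\ge\frac1{\sqrt{20\Lambda_N}}\qquad(1\le n\le N).$$

*Proof* Write $v_n=x_n-x_{n-1}$. Then $v_1=0$ and $v_{n+1}=a_nv_n-\lambda_nG(w_n)$.

(1) Let $T=I$, $B=0$, $x_1=1$, and let $A$ be the normal cone operator of $(-\infty,0]$. Then $G(x)=[x]_+$, so $v_{n+1}\le a_nv_n$. If all $v_n$ vanish, then $x_n\equiv1\notin\Omega$. Otherwise $v_{m+1}<0$ for some $m$. In that case $v_{n+1}\le(\pi_n/\pi_m)v_{m+1}$ for $n\ge m$, and $x_n\to-\infty$.

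(2) Identify $\mathbb R^2$ with $\mathbb C$. Choose $\psi\in(0,\pi/2)$ with $\sin^2\psi=1/(10\Lambda_N)$. Then $c=\cos\psi$ satisfies $c^2\ge9/10$. Let $B=0$ and $Ax=i(\tan\psi)x$. The operator $A$ is maximal monotone, and

$$G(x)=i(\sin\psi)e^{-i\psi}x,\qquad R(x)=|x|\sin\psi.$$

The real bilinear form $[u,v]=\operatorname{Re}(e^{i\psi}\bar uv)$ satisfies

$$[u,G(u)]=0,\qquad[u,u]=c|u|^2,\qquad|[u,v]|\le|u||v|,$$

$$c\langle u,v\rangle\ge[u,v]-|u||v|\sin\psi.$$

Put $\beta_n=[x_n,v_n]$. The first identity removes the step size from the calculation:

$$[w_n,v_{n+1}]=[w_n,a_nv_n]=a_n\beta_n+ca_n^2|v_n|^2.$$

Since $x_{n+1}=w_n-a_nv_n+v_{n+1}$, it follows that

$$\begin{aligned}\beta_{n+1}&\ge a_n\beta_n+ca_n^2|v_n|^2-a_n|v_n||v_{n+1}|+c|v_{n+1}|^2\\&\ge a_n\beta_n+\Big(c-\frac1{4c}\Big)|v_{n+1}|^2.\end{aligned}\tag{3.13}$$

In particular, $\beta_n\ge0$ for all $n$, because $\beta_1=0$. From $|x_{n+1}|^2-|x_n|^2=2\langle x_{n+1},v_{n+1}\rangle-|v_{n+1}|^2$ we also get

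$$c\big(|x_{n+1}|^2-|x_n|^2\big)\ge2\beta_{n+1}-c|v_{n+1}|^2-2|x_{n+1}||v_{n+1}|\sin\psi.\tag{3.14}$$

Fix $k\le N$. We claim that $|x_{k+1}|^2\ge\frac12$. Choose $m\in\{1,\dots,k+1\}$ maximizing $|x_m|$, so that $|x_m|\ge1$. We may assume $m\le k$. Put $\tau_j=(\pi_j+\dots+\pi_k)/\pi_j\ge1$ for $j\le k$. Iterating (3.13) from $\beta_m\ge0$ gives

$$\sum_{n=m}^k\beta_{n+1}\ge\Big(c-\frac1{4c}\Big)\sum_{j=m}^k\tau_j|v_{j+1}|^2.$$

Sum (3.14) from $m$ to $k$ and use $c-\frac1{2c}\ge\frac25$ to obtain

$$\begin{aligned}c\big(|x_{k+1}|^2-|x_m|^2\big)&\ge\sum_{j=m}^k\Big(\tfrac25\tau_j|v_{j+1}|^2-2|x_m||v_{j+1}|\sin\psi\Big)\\&\ge-\tfrac52|x_m|^2\sin^2\psi\sum_{j=1}^k\frac1{\tau_j}.\end{aligned}$$

Let $S_j=\pi_j+\dots+\pi_k$. For $j<k$ we have $1/\tau_j=1-S_{j+1}/S_j\le\log(S_j/S_{j+1})$, while $\tau_k=1$. Hence $\sum_{j\le k}1/\tau_j\le\Lambda_k$. Moreover $\Lambda_k\le\Lambda_N$, since $a_n\le1$. Therefore

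$$|x_{k+1}|^2\ge\Big(1-\frac1{4c}\Big)|x_m|^2\ge\frac12.$$

This proves the bound for $R(x_{k+1})$. The bound for $R(w_k)$ follows on replacing $\lambda_k$ by $0$. □

*Remark 3.9* By Theorems 3.4 and 3.8(1), condition (1.4) is necessary and sufficient for the existence of nonnegative step sizes that make (3.12) converge weakly to a solution on every solvable problem. The lower bound in Theorem 3.8(2) concerns only the form (3.12). It does not apply to methods with additional correction terms, such as [13].

## 4 Applications

First let $f:H\to(-\infty,\infty]$ and $h:E\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. Their subdifferentials are maximal monotone, and the resolvents of these are the proximal mappings. Taking $A=\partial f$ and $B=\partial h$ in Theorems 3.4 and 3.6 gives the following result.

**Theorem 4.1** *Suppose that $\Omega=\{x\in\operatorname{argmin}f:Tx\in\operatorname{argmin}h\}$ is nonempty and that (1.4) holds. For arbitrary $\alpha_n\in[0,a_n]$, Algorithm 3.1 converges weakly to a point of $\Omega$. Under (3.2), Algorithm 3.2 converges strongly to $P_\Omega(0)$.*

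Next let $A$ and $B$ be the normal cone operators of closed convex sets $C_1\subset H$ and $C_2\subset E$. The resolvents are then metric projections, and

$$R(x)^2=\operatorname{dist}(x,C_1)^2+\operatorname{dist}(Tx,C_2)^2.$$

If $E$ is 2-uniformly smooth, then by Xu [23] there is $\kappa\ge1$ with

$$\|u+v\|^2\le\|u\|^2+2\langle v,Ju\rangle+\kappa\|v\|^2\qquad(u,v\in E).$$

The next result shows that the step size (3.1) retains the rate of Nesterov's method [24]. The argument for the rate follows the pattern of [16, 17].

**Theorem 4.2** *Suppose in addition that $E$ is 2-uniformly smooth, and that $\Omega=C_1\cap T^{-1}(C_2)\ne\emptyset$. Run Algorithm 3.1 with $x_0=x_1$ and $\alpha_n=a_n=n/(n+b)$, where $b\ge3$. Then $\{x_n\}$ converges weakly to a point of $\Omega$, and*

$$R(x_{n+1})\le\frac{2(b-1)\sqrt{1+\kappa\|T\|^2}}{n+b}\operatorname{dist}(x_1,\Omega).$$

*Proof* Weak convergence follows from Theorem 3.4. Put $M=1+\kappa\|T\|^2$. Estimating the distances at $x+v$ by means of the projections of $x$ and $Tx$ gives

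$$\Phi(x+v)\le\Phi(x)+\langle G(x),v\rangle+\tfrac M2\|v\|^2.\tag{4.1}$$

As $\Phi$ is convex and continuous, (4.1) shows that $G(x)$ is its only subgradient at $x$. Hence $\Phi_n-c_n\le\Phi(x_n)$.

By (3.1), either $m_n=\Phi_n$ or $m_n\ge\theta_n\Phi_n+(1-\theta_n)c_n$. In both cases $\Phi_n-m_n\le(1-\theta_n)\Phi(x_n)$. Here $s_n=t_n$, so $\lambda_n\|g_n\|=\theta_nd_n$, and (4.1) yields

$$\Phi(x_{n+1})\le(1-\theta_n)\Phi(x_n)+\tfrac M2\theta_n^2d_n^2.$$

For $t_n=(n+b)/(b-1)$, $n\ge0$, and $b\ge3$, we have $t_n(t_n-1)\le t_{n-1}^2$ and $t_0\le\frac32$. Consequently,

$$t_n^2\Phi(x_{n+1})\le\tfrac94\Phi(x_1)+\tfrac M2\sum_{k=1}^nd_k^2.$$

Let $p=P_\Omega x_1$. By (3.4), $\sum_kd_k^2\le\|x_1-p\|^2$. By (4.1) at $x=p$, $\Phi(x_1)\le\frac M2\|x_1-p\|^2$. Thus $t_n^2R(x_{n+1})^2\le\frac{13}4M\|x_1-p\|^2$, which implies the assertion. □

## 5 Examples

*Example 5.1* We recall the standard rotation example, which shows that (1.3) cannot be dropped from (1.2). Let $H=E=\mathbb C$, $T=I$, $B=0$, $r=1$ and $Ax=i\omega x$, with $\omega>0$. For $\alpha_n\equiv\alpha\in(1/3,1)$, iteration (1.2) becomes

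$$(1+i\omega)x_{n+1}=(1+\alpha)x_n-\alpha x_{n-1}.$$

It has the solution $x_n=e^{n\xi}$ whenever

$$i\omega=(1+\alpha)e^{-\xi}-\alpha e^{-2\xi}-1=-(1-\alpha)\xi+\tfrac{1-3\alpha}2\xi^2+O(\xi^3).$$

For small $\omega$, the root near zero satisfies

$$\operatorname{Re}\xi=\frac{3\alpha-1}{2(1-\alpha)^3}\omega^2+O(\omega^3)>0,$$

so $|x_n|\to\infty$. Algorithms 3.1 and 3.2 converge on this problem with the same inertial parameter.

*Example 5.2* We compare (3.10) with Theorem 3.8(2) for two families.

For $a_n\equiv\alpha\in(0,1)$,

$$\Theta_n=(1-\alpha)n,\qquad\Lambda_n=n\log(1/\alpha)+O(1).$$

The optimal worst-case order of the best residual among the first $n$ iterations is therefore $n^{-1/2}$. The factor $(1-\alpha)^{-1/2}$ in (3.10) also has the right order as $\alpha\to1$.

For $a_n=n/(n+b)$ with $b>0$, the product $\pi_n$ has order $n^{-b}$. So (1.4) holds exactly when $b>1$. In that case $t_n=(n+b)/(b-1)$, because this sequence satisfies $\pi_nt_n-\pi_{n+1}t_{n+1}=\pi_n$ and $\pi_nt_n\to0$. Hence

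$$\Theta_n=(b-1)\log n+O(1),\qquad\Lambda_n=b\log n+O(1).$$

The optimal worst-case order for (3.12) on general monotone problems is thus $(\log n)^{-1/2}$, and Algorithm 3.1 attains it. For $b\ge3$, the same algorithm has residual $O(1/n)$ on the problems of Theorem 4.2.

*Example 5.3* The inertial parameters may exceed one infinitely often. If $a_n$ alternates between $2$ and $1/3$, then (1.4) holds and $t_n$ alternates between $4$ and $9$. Theorems 3.4 and 3.6 apply, and (3.10) has order $n^{-1/2}$.

## 6 Conclusion

For a solvable SCNPP between a Hilbert space and a smooth, strictly convex, reflexive Banach space, the on-line rule can be removed by correcting the self-adaptive step size with one inner product. The only remaining restriction on the inertia is a prescribed upper bound satisfying (1.4), and this condition is necessary for the unanchored iteration. The basic algorithm converges weakly, with a residual bound of optimal order among iterations (3.12) for constant and Nesterov-type inertia. The anchored algorithm converges strongly to the minimum-norm solution. Our proofs use the inner product of the domain, and we leave the case of a Banach domain open.
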